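\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[remark]{Theorem}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{corollary}[remark]{Corollary}
\newtheorem{setting}[remark]{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform Convergence of the Deep Ritz Method\\ Across Nonconvex Energies, with Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

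\begin{document}
\maketitle

\begin{abstract}
We prove that the Deep Ritz Method with ReLU networks converges uniformly across bounded sets of right-hand sides and, simultaneously, across non-compact families of scalar energies. The energies may be nonconvex or discontinuous in the unknown, and their minimizers need not be unique. For the Modica--Mortola energy on a Lipschitz domain in $\R^d$, networks with $n$ weights and polylogarithmic depth reach the energy error $n^{-1/d}$, up to logarithms, uniformly in the interface width $\varepsilon\in(0,1]$. This exponent is optimal. We also obtain uniform error bounds for the minimizers.
\end{abstract}

\section{Introduction}

The Deep Ritz Method of \citet{EYu} solves a variational problem by minimizing its energy over a set of neural networks. Given a bounded Lipschitz domain $\Omega\subset\R^d$, a Lagrangian $L$ and a force $f$, the problem is to minimize
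\begin{equation}\label{eq:energy}
E(u)-\int_\Omega fu\dd x,\qquad E(u)=\int_\Omega L(\nabla u,u,x)\dd x,
\end{equation}
among functions $u\colon\Omega\to\R$ with zero boundary values. We call the infimum $\En(f)$. The method replaces the boundary condition by a penalty and minimizes
\begin{equation}\label{eq:penalized}
F_\lambda^f(u)=E(u)+\lambda\int_{\partial\Omega}|u|^p\dd s-\int_\Omega fu\dd x
\end{equation}
over growing network classes $A_n$, with $\lambda=\lambda_n\to\infty$.

\citet[Theorem 12]{DMZ} proved that almost minimizers converge uniformly across bounded families of right-hand sides. Their theorem concerns one fixed energy. It requires this energy to be continuous and to have a unique minimizer that depends demi-continuously on $f$, and it gives no rate. It applies to the $p$-Laplacian. For their other example, the phase field Lagrangian
\begin{equation}\label{eq:MM}
L_\varepsilon(\xi,t)=\frac\varepsilon2|\xi|^2+\frac1\varepsilon W(t),\qquad W(t)=\frac14t^2(t-1)^2,
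\end{equation}
they obtain convergence along subsequences for fixed $\varepsilon$ and $f$.

Rates are known for linear equations, see for instance \citet{MZ,Duan,Jiao}, and for the $p$-Laplacian under smoothness assumptions on the solution \citep{KZ}. \citet{Marwah} bound the size of networks that approximate minimizers of convex energies. Convergence for a fixed energy in the presence of quadrature is studied by \citet{GM} and \citet{Mak}. Network approximation rates that are robust in a singular perturbation parameter were proved by \citet{OSX} and \citet{RSX} for linear problems in one dimension, and \citet{CH} apply shallow Ritz networks to the one-dimensional Allen--Cahn equation. We are not aware of a guarantee for \eqref{eq:MM} in several dimensions, with or without a rate, in which the size of the network is independent of $\varepsilon$.

Here we show that the convergence is uniform in the energy as well as in the right-hand side, and we quantify it, see Theorem~\ref{thm:main}. The admissible families include all $L_\varepsilon$ with $0<\varepsilon\le1$, and the $p$-Dirichlet energy plus an arbitrary single-well potential. We assume neither uniqueness of minimizers nor continuity of $L$ in $u$, and we impose no upper bound on the potential or on $\lambda_n$. Uniform convergence holds in particular for the ReLU classes used by \citet{DMZ}. If $A_n$ consists of the ReLU networks with $n$ nonzero weights and suitable polylogarithmic depth, and $\lambda_n$ is large enough, the result for \eqref{eq:MM} reads
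\begin{equation}\label{eq:intro}
\sup_{0<\varepsilon\le1}\ \sup_{\norm f_{L^\infty}\le R}\Big|\inf_{A_n}F^f_{\lambda_n}-\En(f)\Big|=n^{-1/d}(\log n)^{O(1)},
\end{equation}
where both the upper and the lower bound hold, see Theorem~\ref{thm:sharp}. For large $R$, there is no sequence of finite element spaces for which the left-hand side even tends to zero. We also estimate the distance to the minimizers. For \eqref{eq:MM}, the $L^1$ error is at most $n^{-1/(2d)}$ up to logarithms, uniformly in $\varepsilon$ and $f$, after averaging over constant shifts of $f$. This average takes the place of the uniqueness assumption. For the $p$-Laplacian with a convex potential no average is needed, and the estimate holds in $W^{1,p}$.

The proof smooths the subgraph of a function instead of the function itself, and then selects a level set. This device is due to \citet{Bous} and \citet{BBCLM}, who use it to exclude the Lavrentiev phenomenon. Our contribution is a quantitative version with constants that are uniform in the Lagrangian, and a realization of the level set by a network whose size does not depend on how steep the function is.

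We treat the scalar integral functionals \eqref{eq:energy} and not the abstract Banach space setting of \citet{DMZ}. As in that work, integrals are evaluated exactly, the magnitude of the weights is unrestricted, and the training algorithm is not analyzed. Optimality is claimed only for the exponent $1/d$ in \eqref{eq:intro}.

Section~\ref{sec:prelim} collects the tools. The approximation result is proved in Section~\ref{sec:approx} and the uniform convergence in Section~\ref{sec:uniform}. Section~\ref{sec:examples} contains the two examples and the lower bound.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[t]_a^b=\min\{b,\max\{a,t\}\}$. The letter $h$ denotes a small length and $\ell=\log(1/h)$. The exponent $c$ depends only on the dimension. Both $c$ and the constant $C$ may change from line to line.

\subsection{Sobolev spaces on Lipschitz domains}

Fix $r\in[1,\infty)$ with conjugate exponent $r'$, and abbreviate the norm of $L^q(\Omega)$ by $\norm\cdot_q$. For $u\in L^r(\Omega)$ with zero extension $\bar u$ we set
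\[
\omega(u,h)=\sup_{|y|\le h}\norm{\bar u(\cdot+y)-\bar u}_{L^r(\R^d)},
\]
so that $\omega(u,ah)\le(1+a)\,\omega(u,h)$. If $u\in W^{1,1}(\Omega)$, then $\bar u\in BV(\R^d)$ and the singular part of $D\bar u$ has mass $\norm u_{L^1(\partial\Omega)}$. We use Friedrichs' inequality
\begin{equation}\label{eq:fried}
\norm u_q\le C\big(\norm{\nabla u}_q+\norm u_{L^q(\partial\Omega)}\big),\qquad 1\le q<\infty,
\end{equation}
and the standard estimate
\begin{equation}\label{eq:modulus}
\omega(u,h)\le C\big(h\norm{\nabla u}_r+h^{1/r}\norm u_{L^r(\partial\Omega)}\big),\qquad h\le1.
\end{equation}
The latter follows by integrating $\nabla u$ along the shift in the interior, and along a transversal direction in a boundary strip of width $2h$. Finally, by \citet[(2.1)--(2.2)]{EG} there is a field $\mathbf j\in C_c^\infty(\R^d;\R^d)$ such that, for small $h$, the diffeomorphism $\Psi=\mathrm{id}-h\mathbf j$ satisfies
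\begin{equation}\label{eq:shrink}
\Psi(\Omega)+[-4h,4h]^d\subset\Omega .
\end{equation}

\subsection{Neural Networks}

A ReLU network of depth $D$ is a composition of $D$ affine maps, with $t\mapsto\max\{0,t\}$ applied componentwise between them. Its \emph{size} is the number of nonzero weights and biases. We denote by $\NN(n,D)$ the set of functions on $\Omega$ realized with size at most $n$ and depth at most $D$. Sums, compositions, maxima and minima of networks are formed in the usual way.

We need two known facts. First, a continuous piecewise linear function with $P$ affine pieces is realized with depth $\lceil\log_2(d+1)\rceil+1$ and width $O(P^{2d^2+3d+1})$ \citep{HBDS}. Second, a fixed architecture with $n\ge2$ parameters and depth $D$ has VC dimension $O(nD\log n)$ \citep{BHLM}. Since $\NN(n,D)$ is covered by $(Cn)^{Cn}$ such architectures,
\begin{equation}\label{eq:VC}
\operatorname{VCdim}\NN(n,D)\le CnD\log n .
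\end{equation}

The next lemma emulates very smooth functions and their inverses. Its proof is given in the appendix.

\begin{lemma}[Local emulation]\label{lem:emul}
Let $d',\nu\in\mathbb N$ and $C_0\ge1$, and let $h$ be a sufficiently small power of two. Suppose that $g\in C^\infty(\R^{d'})$ satisfies $|\partial^\alpha g|\le h^{-\nu}(C_0/h)^{|\alpha|}(|\alpha|!)^2$ for all $\alpha$. Then the following holds with $c=c(d')$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a continuous piecewise linear $\tilde g$ with $\norm{\tilde g-g}_{W^{1,\infty}}\le h^\nu$, supported in $\operatorname{supp}g+[-h/4,h/4]^{d'}$. On every cube of side $3h$ it is realized by a network of size and depth at most $\ell^c$.
\item Write the variable as $(x,\tau)\in\R^{d'-1}\times\R$. Assume that $g(x,0)=0$, $\partial_\tau g\ge0$, and $\partial_\tau g=0$ for $\tau\ge3h$. Let $\Theta(x,\cdot)$ be the inverse of $\tau\mapsto\tau+g(x,\tau)$. There is a continuous piecewise linear $\tilde\Theta$ on $\R^{d'-1}\times[0,h^{-\nu}]$ with $\norm{\tilde\Theta-\Theta}_{W^{1,\infty}}\le h^\nu$. On the product of any cube of side $3h$ with $[0,h^{-\nu}]$ it is realized by a network of size and depth at most $\ell^c$.
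\end{enumerate}
\end{lemma}

\section{Energy Approximation Result for ReLU Networks}\label{sec:approx}

In this section we construct a recovery sequence whose quality does not depend on the Lagrangian. The assumptions control relative changes of $1+L$ and say nothing about its size away from $u=0$.

\begin{setting}\label{set:L}
For $K\ge1$, let $\mathcal L_K$ be the set of Borel functions $L\colon\R^d\times\R\times\R^d\to[0,\infty)$ with $L(0,0,\cdot)\le K$ for which $\Lambda=1+L$ has the following properties.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item\label{L1} The function $\xi\mapsto\Lambda(\xi,t,x)$ is convex and minimal at $\xi=0$.
\item\label{L2} If $\eta\ge0$, $|\xi'-\xi|\le\eta(1+|\xi|)$ and $|x'-x|\le\eta$, then $\Lambda(\xi',t,x')\le e^{K\eta}\Lambda(\xi,t,x)$.
\item\label{L3} There is a set $Z\subset\R$ of at most $K$ points, called wells, which contains $0$ and has mutual distances at least $1/K$, such that
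\[
\Lambda(\xi,t',x)\le e^{K|t-t'|}\Lambda(\xi,t,x)
\]
whenever $t'$ lies between $t$ and a well $z$ with $|t-z|\le\dist(t,Z)+1/K$.
\end{enumerate}
\end{setting}

\begin{remark}\label{rem:L}
Consider $L=a|\xi|^q+V(t)$ with $0<a\le1$, $q\ge1$, $V\ge0$ and $V(0)=0$.
\begin{enumerate}
\item Minkowski's inequality gives $1+a|\xi'|^q\le(1+2\eta)^q(1+a|\xi|^q)$ for $\xi,\xi'$ as in \ref{L2}. Hence \ref{L1} and \ref{L2} hold with $K=2q$.
\item If $V$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, then \ref{L3} holds with $Z=\{0\}$.
\item If $V=W/\varepsilon$, then \ref{L3} holds with $Z=\{0,1\}$ and $K=6$. Indeed, $W$ decreases towards the nearest well, and $|W'|\le6W$ on $[1/4,3/4]$. Thus $L_\varepsilon\in\mathcal L_6$ for all $\varepsilon\in(0,1]$.
\end{enumerate}
\end{remark}

\begin{theorem}[Approximation in energy]\label{thm:approx}
For $K,M\ge1$ there are $C,h_0>0$, depending only on $\Omega,r,K,M$, with the following property. Let $L\in\mathcal L_K$, let $h\le h_0$ be a power of two, and let $u\in W^{1,1}(\Omega)$ satisfy
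\[
E(u)+\norm u_r\le M,\qquad\norm u_{L^1(\partial\Omega)}\le h^{2d+3}.
\]
Then there is a random network function $\hat u\in\NN(N,\ell^c)$, with random $N$, which vanishes near $\partial\Omega$ and satisfies
\begin{gather}
\Ex\,E(\hat u)\le E(u)+Ch,\label{eq:A1}\\
\big\lVert\Ex|\hat u-u|\big\rVert_r\le C\big(h+\omega(u,h)\big),\label{eq:A2}\\
\Ex N\le Ch^{-d}\ell^c\big(1+\omega(u,h)/h\big).\label{eq:A3}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: Moving away from the boundary.}
Let $w=\bar u\circ\Psi^{-1}$ with $\Psi$ from \eqref{eq:shrink}, and let $\nabla w$ be the absolutely continuous part of $Dw$. For every Lipschitz function $g$,
\begin{equation}\label{eq:jump}
D(g\circ w)=g'(w)\nabla w\dd y+\text{a measure of mass at most }C\operatorname{Lip}(g)\,h^{2d+3}.
\end{equation}
Put $U=\Omega+(-3h,3h)^d$ and $e(y)=\Lambda(\nabla w(y),w(y),y)$. We have $D\Psi=I+O(h)$ and $|U\setminus\Psi(\Omega)|\le Ch$. Therefore \ref{L2} and $L(0,0,\cdot)\le K$ give
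\begin{equation}\label{eq:e}
\int_Ue\dd y\le|\Omega|+E(u)+Ch .
\end{equation}
The substitution $y=\Psi(x+y')$, in which $|y'|\le Ch$, and Minkowski's inequality show that
\begin{equation}\label{eq:Delta}
\Delta(x)\coloneqq h^{-d}\int_{|y-x|_\infty\le3h}|w(y)-\bar u(x)|\dd y\quad\text{satisfies}\quad\norm\Delta_{L^r(\R^d)}\le C\omega(u,h).
\end{equation}
Let $\mathcal Q$ be the set of closed cubes of the grid $h\Z^d$ that meet $\Omega$. Put $Q^*=Q+[-h,h]^d$ and $\Omega^*=\bigcup_{Q\in\mathcal Q}Q^*$. For $x\in\Omega^*$, the cube $Q_x=x+(-h,h)^d$ lies in $U$. For $j\in\Z$ define
\[
I_j=[jh,(j+1)h),\quad B_j=\{y\in U\mid\dist(w(y),I_j)<h\},\quad\mu_j=|B_j|,\quad P_j=\int_{B_j}|\nabla w|\dd y,
\]
and let $\mu=\sum_j\mu_j1_{I_j}$. Every point lies in at most four of the sets $B_j$, and $\norm w_1\le C$. Hence
\begin{equation}\label{eq:mu}
\int_\R(1+|t|)\,\mu(t)\dd t\le Ch .
\end{equation}

\emph{Step 2: Smoothing the subgraph.}
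Fix a probability density $\kappa_1$ supported in $[-1/4,1/4]$ with $|\kappa_1^{(i)}|\le C^{i+1}(i!)^2$, for instance the standard bump function. Set
\[
\kappa(t)=h^{-1}\kappa_1(t/h),\qquad H(t)=\int_{-\infty}^t\kappa,\qquad k_0(x)=\prod_{i=1}^d\kappa(x_i),\qquad k=k_0*k_0 .
\]
Let $\gamma=h^\nu$, where the integer $\nu=\nu(d)\ge d+3$ is fixed in Step 4. Lemma~\ref{lem:emul}(a) provides $\tilde k_0$, supported in $[-h/2,h/2]^d$, with $\norm{\tilde k_0-k_0}_{W^{1,\infty}}\le\gamma^2$. After truncating the inputs to $[-h,h]$, it is a network of size $\ell^c$ on all of $\R^d$. With $h'=h/(C\ell^2)$ and $C$ large, define
\[
\tilde k(x,y)=(h')^d\sum_{z\in h'\Z^d}\tilde k_0(x-z)\,k_0(z-y).
\]
This kernel vanishes unless $y\in Q_x$, and
\begin{equation}\label{eq:kernel}
\norm{\tilde k(\cdot,y)-k(\cdot-y)}_{W^{1,\infty}}\le\gamma\qquad\text{for all }y.
\end{equation}
Indeed, replacing $\tilde k_0$ by $k_0$ costs $C\gamma^2$. What remains is a product of one-dimensional trapezoidal sums for $\kappa*\kappa$ or $\kappa'*\kappa$. By Poisson summation, each has error at most $Ch^{-2}(Ch'i^2/h)^i$ for every $i\ge2$, and we take $i$ to be a large multiple of $\ell$.

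For $x\in\Omega^*$ and $t\in\R$ let
\[
\Phi(x,t)=\int k(x-y)H(w(y)-t)\dd y,\qquad
\tilde\Phi(x,t)=\int\tilde k(x,y)H(w(y)-t)\dd y+\int_t^\infty\mu .
\]
By \eqref{eq:mu} and \eqref{eq:kernel} we have $|\tilde\Phi-\Phi|\le C_1h$. Define
\[
m=\int k(x-y)\kappa(w(y)-t)\dd y,\qquad b=\int k(x-y)\kappa(w(y)-t)\nabla w(y)\dd y .
\]
For $t\in I_j$ these integrands are supported in $B_j$. Thus \eqref{eq:jump} and \eqref{eq:kernel} imply
\begin{equation}\label{eq:derivs}
\begin{aligned}
\tilde m&\coloneqq-\partial_t\tilde\Phi=m+a&&\text{with }\mu_j/2\le a\le2\mu_j,\\
\tilde b&\coloneqq\nabla_x\tilde\Phi=b+\beta&&\text{with }|\beta|\le Ch^{d+2}.
\end{aligned}
\end{equation}
Here $\partial_t$ is the right derivative, and $\nabla_x\tilde\Phi$ exists for all $x$ outside a null set that does not depend on $t$.

\emph{Step 3: A random level set.}
Let $s$ be uniformly distributed in $S=[s_0,1-s_0]$, where $s_0=(C_1+1)h$. Call $j$ \emph{active} if $\tilde\Phi(x,t)\in S$ for some $x\in\Omega^*$ and $t\in I_j$. We claim that in this case
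\begin{equation}\label{eq:active}
|t|\le Ch^{-d-1}\qquad\text{and}\qquad\mu_j+P_j\ge h^{d+1}/C .
\end{equation}
Since $h\le\Phi(x,t)\le1-h$, both $\{w>t-h/4\}$ and $\{w<t+h/4\}$ meet $Q_x$ in measure at least $h^{d+1}/C$. Chebyshev's inequality gives the first claim. For the second, let $g=[w-t]_{-h}^h$. Suppose that its mean over $Q_x$ is nonpositive, the other case being symmetric. Poincar\'e's inequality in $BV(Q_x)$ and \eqref{eq:jump} yield
\[
h\,|Q_x\cap\{g=h\}|\le Ch\,|Dg|(Q_x)\le Ch\,(P_j+h^{2d+3}).
\]
As $Q_x\cap\{w>t-h/4\}\subset B_j\cup\{g=h\}$, the second claim follows.

If $\mu_j=0$ then $P_j=0$. So every active $j$ has $\mu_j>0$, and \eqref{eq:derivs} and \eqref{eq:active} give
\begin{equation}\label{eq:beta}
|\beta/a|\le1+P_j/\mu_j\qquad\text{for }t\in I_j .
\end{equation}
The function $\tilde\Phi(x,\cdot)$ is Lipschitz and nonincreasing, it decreases strictly on the active intervals, and its range contains $S$. Hence
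\[
\tilde\Phi(x,v_s(x))=s
\]
has a unique solution $v_s(x)$, which is continuous in $(x,s)\in\Omega^*\times S$. For Borel functions $g\ge0$, a change of variables gives
\begin{equation}\label{eq:coarea}
\Ex\,g(v_s(x))=\frac1{1-2s_0}\int_{\{t\,\mid\,\tilde\Phi(x,t)\in S\}}g(t)\,\tilde m(x,t)\dd t .
\end{equation}
Using $\tilde m\le m+2\mu$ and \eqref{eq:mu}, we obtain for $x\in\Omega$
\begin{equation}\label{eq:dist}
\Ex|v_s(x)-u(x)|\le C\big(\Delta(x)+h+h|u(x)|\big).
\end{equation}

For $Q\in\mathcal Q$ let $J_Q=\{j\mid I_j\cap v_s(Q^*)\ne\emptyset\}$. This set consists of consecutive active indices, and $\#J_Q\le2+h^{-1}\osc_{Q^*}v_s$. If $t$ lies between two values of $v_s$ on $Q^*$, then $s$ lies between two values of $\tilde\Phi(\cdot,t)$ on $Q^*$. Consequently, for every $x_0\in Q$,
\[
\Ex\osc_{Q^*}v_s\le2\int_{|t|\le Ch^{-d-1}}\osc_{Q^*}\tilde\Phi(\cdot,t)\dd t\le C\big(h+\Delta(x_0)\big).
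\]
In the last step we used \eqref{eq:kernel}, compared $\Phi(x,t)$ with $H(\bar u(x_0)-t)$, and applied the identity $\int|H(t_1-t)-H(t_2-t)|\dd t=|t_1-t_2|$. We average over $x_0\in Q$, sum over $Q$ and use \eqref{eq:Delta} to get
\begin{equation}\label{eq:count}
\Ex\sum_{Q\in\mathcal Q}\#J_Q\le Ch^{-d}\big(1+\omega(u,h)/h\big).
\end{equation}

\emph{Step 4: Realization by a network.}
The function $v_s$ may be arbitrarily steep, because $\mu_j$ may be arbitrarily small. We isolate this effect in one exact linear operation. For active $j$ define
\begin{align*}
q_j(x)&=\mu_j^{-1}\big(\tilde\Phi(x,jh)-s\big),\\
G_j(x,\tau)&=\tau+\mu_j^{-1}\int_{B_j}k(x-y)\big(H(w(y)-jh)-H(w(y)-jh-\tau)\big)\dd y .
\end{align*}
On each $Q^*$, the function $q_j$ is a constant plus a linear combination of $C\ell^{2d}$ translates of $\tilde k_0$. It is therefore realized exactly by a network of size $\ell^c$. The function $G_j-\tau$ is an average over $B_j$, so that
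\[
|\partial^\alpha(G_j-\tau)|\le C^{|\alpha|+1}(|\alpha|!)^2h^{-d-|\alpha|}\quad\text{on }\R^{d+1},
\]
whatever the value of $\mu_j$. It also satisfies the other hypotheses of Lemma~\ref{lem:emul}(b). Let $\Theta_j(x,\cdot)$ be the inverse of $G_j(x,\cdot)$, which is $1$-Lipschitz, and let $\tilde\Theta_j$ be its emulation with accuracy $\gamma$.

Let $\tilde G_j$ be defined like $G_j$, with $\tilde k(x,y)$ in place of $k(x-y)$. By \eqref{eq:kernel}, the two functions differ by at most $\gamma$, and their first derivatives by at most $C\gamma/h$. For $x\in\Omega^*$ and $0\le\tau\le h$ we have
\begin{equation}\label{eq:identity}
\tilde\Phi(x,jh+\tau)-s=\mu_j\big(q_j(x)-\tilde G_j(x,\tau)\big).
\end{equation}
Now set
\[
\chi_j(x)=\Big[(1+2h)\,\tilde\Theta_j\big(x,[q_j(x)]_0^{1/\gamma}\big)-h^2\Big]_0^h .
\]
If $v_s(x)\le jh$, then $q_j(x)\le0$. The value of $\tilde\Theta_j$ is then at most $\gamma$, and $\chi_j(x)=0$. If $v_s(x)\ge(j+1)h$, then $q_j(x)\ge G_j(x,h)-\gamma$ by \eqref{eq:identity}. Since also $1/\gamma\ge G_j(x,h)$, the value of $\tilde\Theta_j$ is at least $h-2\gamma$, and $\chi_j(x)=h$.

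Define $\tilde v(x)=jh+\chi_j(x)$, where $j$ is the index with $v_s(x)\in I_j$. By the two cases just discussed,
\[
\tilde v=h\min J_Q+\sum_{j\in J_Q}\chi_j\qquad\text{on }Q^* .
\]
Thus $\tilde v$ agrees on $Q^*$ with a network $\tilde v_Q$ of depth $\ell^c$ and size $\ell^c\,\#J_Q$. With $T=\max_{\Omega^*}|\tilde v|$ we have
\[
\tilde v(x)=\max_{Q\in\mathcal Q}\ \min\big\{\tilde v_Q(x),\ T-2T\dist_\infty(x,Q)/h\big\}\qquad\text{for }x\in\Omega,
\]
because each term is at most $\tilde v(x)$, with equality if $x\in Q$. Hence
\begin{equation}\label{eq:size}
\tilde v\in\NN\Big(\ell^c\sum_Q\#J_Q,\ \ell^c\Big).
\end{equation}

Next we compute $\nabla\tilde v$. Let $v_s(x)=t=jh+\tau\in I_j$. By \eqref{eq:identity}, we have $q_j(x)=\tilde G_j(x,\tau)\in[0,1/\gamma]$ and
\[
\xi\coloneqq\frac{\tilde b(x,t)}{\tilde m(x,t)}=\frac{\nabla q_j(x)-\nabla_x\tilde G_j(x,\tau)}{\partial_\tau\tilde G_j(x,\tau)} .
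\]
For almost every such $x$, the chain rule for piecewise linear maps gives $\nabla\tilde v(x)\in\{0,(1+2h)\xi'\}$ with $\xi'=\nabla_x\tilde\Theta_j+\partial_q\tilde\Theta_j\,\nabla q_j(x)$. The derivatives of $\tilde\Theta_j$ are those of a closed affine piece containing $(x,q_j(x))$. Up to an error $C\gamma$, they equal $-\nabla_xG_j/\partial_\tau G_j$ and $1/\partial_\tau G_j$ at $(x,\tau')$, where $\tau'=\Theta_j(x,q_j(x))$ satisfies $|\tau'-\tau|\le\gamma$. Moreover $\partial_\tau G_j\ge1$, and the first and second derivatives of $G_j$ are bounded by $Ch^{-d-2}$. It follows that
\[
|\xi'-\xi|\le\gamma h^{-c_0}(1+|\nabla q_j(x)|)\le\gamma h^{-2c_0}(1+|\xi|),
\]
where $c_0=c_0(d)$ does not depend on $\nu$. We fix $\nu\ge2c_0+1$ and obtain
\begin{equation}\label{eq:grad}
\nabla\tilde v(x)\in\{0,(1+2h)\xi'\},\qquad|\xi'-\xi|\le h(1+|\xi|).
\end{equation}

\emph{Step 5: Pushing values towards the wells.}
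Let $Z'$ be the set of midpoints between consecutive wells. Let $\varphi(t)$ be obtained by moving $t$ towards its nearest well by the distance
\[
\min\{\dist(t,Z),\ 2h,\ 16Kh\dist(t,Z')\},
\]
where $\dist(t,\emptyset)=\infty$. Then $\varphi$ is continuous and piecewise linear with $O(K)$ pieces, and $0\le\varphi'\le1+16Kh$. We claim that
\begin{equation}\label{eq:phi}
\Lambda(\cdot,\varphi(t'),x)\le e^{4Kh}\Lambda(\cdot,t,x)\qquad\text{whenever }|t-t'|\le2h .
\end{equation}
If $\dist(t',Z')\ge1/(8K)$, let $z$ be the well nearest to $t'$. Then $\varphi(t')$ lies between $t$ and $z$, and $|t-z|\le\dist(t,Z)+4h$. Otherwise $t$ and $\varphi(t')$ are within $1/(4K)$ of a midpoint. Both neighbouring wells are then admissible in \ref{L3}, and $\varphi(t')$ lies between $t$ and one of them. In either case $|\varphi(t')-t|\le4h$, and \ref{L3} gives \eqref{eq:phi}.

We set $\hat u=\varphi\circ\tilde v$. Since $|\hat u-v_s|\le3h$, estimate \eqref{eq:A2} follows from \eqref{eq:Delta} and \eqref{eq:dist}. Estimate \eqref{eq:A3} follows from \eqref{eq:count} and \eqref{eq:size}. If $\dist_\infty(x,\partial\Omega)<h$, then $w=0$ on $Q_x$ by \eqref{eq:shrink}, so $\Phi(x,t)=H(-t)$. This forces $|v_s(x)|\le h/4$, hence $|\tilde v(x)|\le h$ and $\hat u(x)=0$.

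\emph{Step 6: The energy.}
Fix $s$ and a point $x\in\Omega$ at which \eqref{eq:grad} holds. Let $t=v_s(x)\in I_j$ and $g=\Lambda(\cdot,\hat u(x),x)$. For almost every such $x$ we have $\nabla\hat u(x)=\theta\xi'$ with $0\le\theta\le1+Ch$. By \ref{L1} and \ref{L2},
\[
g(\nabla\hat u(x))\le(1+Ch)\,g(\xi).
\]
For $y\in B_j$ we have $|\tilde v(x)-w(y)|\le2h$. Therefore \eqref{eq:phi} and \ref{L2} give
\begin{equation}\label{eq:freeze}
g(\nabla w(y))\le\exp(4Kh+K|x-y|)\,e(y)\qquad\text{for }y\in B_j .
\end{equation}
By \eqref{eq:derivs} and Jensen's inequality,
\[
\tilde m\,g(\xi)\le\int k(x-y)\kappa(w(y)-t)\,g(\nabla w(y))\dd y+a\,g(\beta/a).
\]
The function $g^*(\varrho)=\max_{|\zeta|\le1}g(\varrho\zeta)$ is convex and nondecreasing on $[0,\infty)$, and $g^*(1+|\zeta|)\le e^{2K}g(\zeta)$ for all $\zeta\in\R^d$ by \ref{L2}. Using \eqref{eq:beta}, Jensen's inequality on $B_j$ and \eqref{eq:freeze}, we find
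\[
a\,g(\beta/a)\le2\mu_j\,g^*(1+P_j/\mu_j)\le2\int_{B_j}g^*(1+|\nabla w|)\dd y\le C\int_{B_j}e\dd y .
\]
Altogether,
\[
\tilde m(x,t)\,\Lambda(\nabla\hat u(x),\hat u(x),x)\le(1+Ch)\int k(x-y)\kappa(w(y)-t)\,e(y)\dd y+C\int_{B_j}e\dd y .
\]
We divide by $\tilde m$, integrate over $x\in\Omega$ and take the expectation with \eqref{eq:coarea}. Since $k$ and $\kappa$ have integral one,
\[
|\Omega|+\Ex\,E(\hat u)\le(1+Ch)\int_Ue\dd y+Ch\sum_j\int_{B_j}e\dd y\le(1+Ch)\int_Ue\dd y .
\]
Together with \eqref{eq:e}, this proves \eqref{eq:A1}.
\end{proof}

\section{Uniform Convergence Result for the Deep Ritz Method}\label{sec:uniform}

We now add a coercivity assumption that is uniform in the energy. It plays the role of the equi-coercivity and compact embedding assumptions of \citet{DMZ}.

\begin{setting}\label{set:uniform}
Fix $p\in[1,\infty)$ and let $X=W^{1,1}(\Omega)\cap L^r(\Omega)$. For $f\in L^{r'}(\Omega)$ and $\lambda\in[1,\infty]$, define $F^f_\lambda$ on $X$ by \eqref{eq:penalized} with $\infty\cdot0=0$. Put $\En_\lambda(f)=\inf_XF_\lambda^f$ and $\En=\En_\infty$; the dependence on $L$ is suppressed. Let $\mathcal F\subset\mathcal L_K$ and $A_n\subset X$ satisfy the following.
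\begin{enumerate}[label=\textup{(L\arabic*)},start=4]
\item\label{L4} For every $R>0$ there are $M\ge1$ and a function $\omega_0$ with $\omega_0(h)\to0$ as $h\to0$ such that, for all $L\in\mathcal F$, $\norm f_{r'}\le R$ and $\lambda\in[1,\infty]$, the functional $F_\lambda^f$ has a minimizing sequence whose members satisfy
\[
E(u)+\lambda\norm u^p_{L^p(\partial\Omega)}+\norm u_r\le M,\qquad\omega(u,h)\le\omega_0(h)+M\lambda^{-1/p}\quad(0<h\le1/4).
\]
\item\label{L5} For every $N$, the class $A_n$ contains $\NN(N,N)$ for all large $n$.
\end{enumerate}
Let $\lambda_n\in[1,\infty]$ and $\delta_n>0$ be arbitrary sequences with $\lambda_n\to\infty$ and $\delta_n\to0$. We set
\begin{align*}
S_n(L,f)&=\big\{v\in A_n\mid F_{\lambda_n}^f(v)\le\inf\nolimits_{A_n}F^f_{\lambda_n}+\delta_n\big\},\\
\err_n(L,f)&=\sup\big\{\norm{v-u}_1\mid v\in S_n(L,f),\ u\text{ minimizes }F^f_\infty\big\},\qquad\sup\emptyset=0 .
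\end{align*}
\end{setting}

\begin{remark}
A network of size $N$ has at most $2^N$ affine pieces. By the result of \citet{HBDS} quoted above, \ref{L5} therefore holds for the ReLU networks of depth $\lceil\log_2(d+1)\rceil+1$ and width $n$. These are the classes in the examples of \citet{DMZ}.
\end{remark}

The following identity replaces uniqueness. Its use to compare minimizers for ordered forces is classical, see \citet{Topkis} and \citet{ACC}. We apply it to almost minimizers.

\begin{lemma}[Lattice identity]\label{lem:lattice}
For $u,v\in X$ and $\tau>0$,
\[
F_\lambda^{f+\tau}(\max\{u,v\})+F_\lambda^{f-\tau}(\min\{u,v\})=F_\lambda^f(u)+F_\lambda^f(v)-\tau\norm{u-v}_1 .
\]
\end{lemma}
\begin{proof}
At almost every point, the pairs (value, gradient) of the maximum and the minimum are a permutation of those of $u$ and $v$. The same is true of the traces. This proves the identity for $\tau=0$, and the remaining term comes from $\max\{u,v\}-\min\{u,v\}=|u-v|$.
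\end{proof}

\begin{theorem}[Uniform convergence across energies and right-hand sides]\label{thm:main}
In Setting~\ref{set:uniform}, fix $R>0$. There are $C$, $n_0$ and a sequence $\eta_n\to0$ such that the following holds for all $n\ge n_0$, all $L\in\mathcal F$ and all $f$ with $\norm f_{r'}\le R$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $v\in S_n(L,f)$ satisfies
\[
\En(f)-\eta_n\le\En_{\lambda_n}(f)\le F^f_{\lambda_n}(v)\le\En(f)+\eta_n .
\]
\item For $0<\tau\le1$,
\begin{equation}\label{eq:pointwise}
\err_n(L,f)\le\frac{4\eta_n+2\En(f)-\En(f+\tau)-\En(f-\tau)}\tau .
\end{equation}
Moreover, in the sense of upper integrals,
\begin{equation}\label{eq:average}
\int_{-1}^1\err_n(L,f+\sigma)\dd\sigma\le C\sqrt{\eta_n}.
\end{equation}
\item There is $c=c(d)$ with the following property. If \ref{L4} holds with $\omega_0(h)=Mh\log(1/h)$ and $A_n\supset\NN(n,(\log n)^c)$, one can take
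\begin{equation}\label{eq:rate}
\eta_n=C\Big(n^{-1/d}(\log n)^c+\lambda_n^{-1/(p(2d+4))}\Big)+\delta_n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use \ref{L4} with the radius $R'=R+3\norm1_{r'}$ and prove (i) for all $\norm f_{r'}\le R'$. On this ball, \ref{L4} gives $|\En_\lambda(f)|\le C$. Whenever Theorem~\ref{thm:approx} applies to $u$, estimates \eqref{eq:A1}, \eqref{eq:A2} and H\"older's inequality yield
\begin{equation}\label{eq:compare}
\En(f)\le\Ex\,F_\infty^f(\hat u)\le E(u)-\int_\Omega fu\dd x+C\big(h+\omega(u,h)\big).
\end{equation}

For the upper bound, take $u$ from the minimizing sequence for $\lambda=\infty$, with $F_\infty^f(u)\le\En(f)+h$. The random variables $F^f_\infty(\hat u)-\En(f)$ and $N$ are nonnegative. By Markov's inequality, there is a realization for which both are at most three times their expectations. This realization has zero boundary values, so for every $\lambda$
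\begin{equation}\label{eq:upper}
F_\lambda^f(\hat u)\le\En(f)+C(h+\omega_0(h)),\qquad\hat u\in\NN\big(Ch^{-d}\ell^c(1+\omega_0(h)/h),\ \ell^c\big).
\end{equation}
The class on the right does not depend on $L$ or $f$. By \ref{L5}, it is contained in $A_n$ for a suitable sequence $h=h_n\to0$.

For the lower bound, let $\lambda<\infty$ be large. The members of the minimizing sequence for $F_\lambda^f$ satisfy $\norm u_{L^1(\partial\Omega)}\le C\lambda^{-1/p}$. Theorem~\ref{thm:approx} thus applies with a power of two $h_\lambda$ comparable to $\lambda^{-1/(p(2d+3))}$. Passing to the limit in \eqref{eq:compare} along the sequence, we get
\begin{equation}\label{eq:lower}
\En(f)\le\En_\lambda(f)+C\big(h_\lambda+\omega_0(h_\lambda)\big).
\end{equation}
Estimates \eqref{eq:upper} and \eqref{eq:lower} prove (i). In the situation of (iii) we may take $h_n$ comparable to $(n^{-1}(\log n)^{c+2})^{1/d}$. This gives \eqref{eq:rate} after enlarging $c$.

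To prove (ii), let $v\in S_n(L,f)$ and let $u$ minimize $F_\infty^f$. By (i), the left-hand side in Lemma~\ref{lem:lattice} with $\lambda=\lambda_n$ is at least $\En(f+\tau)+\En(f-\tau)-2\eta_n$. The right-hand side is at most $2\En(f)+\eta_n-\tau\norm{u-v}_1$. This proves \eqref{eq:pointwise}, and the same argument applies to $f+\sigma$ for $|\sigma|\le1$.

The function $g(\sigma)=\En(f+\sigma)$ is an infimum of affine functions and hence concave. It is bounded by $C$ on $[-3,3]$, so $|g'|\le C$ almost everywhere on $[-2,2]$. Therefore
\[
\int_{-1}^1\frac{2g(\sigma)-g(\sigma+\tau)-g(\sigma-\tau)}\tau\dd\sigma\le\int_{-1}^1\big(g'(\sigma-\tau)-g'(\sigma+\tau)\big)\dd\sigma\le C\tau .
\]
The choice $\tau=\sqrt{\eta_n}$ gives \eqref{eq:average}.
\end{proof}

\begin{remark}[The role of uniqueness]
The average in \eqref{eq:average} cannot be omitted if $F_\infty^f$ has two minimizers, since no function is close to both. If $u^{f\pm\tau}$ are minimizers for $f\pm\tau$, testing $F_\infty^f$ with them turns \eqref{eq:pointwise} into
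\[
\err_n(L,f)\le4\eta_n/\tau+\norm{u^{f+\tau}-u^{f-\tau}}_1 .
\]
For a fixed energy, the average can therefore be omitted when the solution map is uniformly continuous from bounded subsets of $L^{r'}$ to $L^1$. This is the case under the hypotheses of \citet[Theorem 12]{DMZ} with the $L^r$ norm as the weaker norm, by their Lemma 11.
\end{remark}

\begin{remark}[Natural boundary conditions]
If one takes $w=\bar u\circ\Psi$ in Step 1, then $\Psi(U)\subset\Omega$ and $Dw$ has no singular part in $U$. The proof of Theorem~\ref{thm:approx} then gives \eqref{eq:A1}--\eqref{eq:A3} with no hypothesis or conclusion on boundary values. Hence Theorem~\ref{thm:main} also holds for the unconstrained problem. One sets $\lambda=0$ throughout and deletes the terms containing $\lambda$ from \ref{L4} and \eqref{eq:rate}.
\end{remark}

\begin{lemma}[Criterion for uniform coercivity]\label{lem:criterion}
Let $r=p>1$. The family of all $L\in\mathcal L_K$ with $L(\xi,t,x)\ge|\xi|^p/K-K$ satisfies \ref{L4} with $\omega_0(h)=Mh$.
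\end{lemma}
\begin{proof}
Suppose that $F_\lambda^f(u)\le F_\lambda^f(0)+1\le K|\Omega|+1$. By \eqref{eq:fried},
\[
\norm u_{W^{1,p}}^p\le C\big(1+E(u)+\lambda\norm u^p_{L^p(\partial\Omega)}\big)\le C(1+R\norm u_p).
\]
Since $p>1$, all these quantities are bounded. The bound on $\omega(u,h)$ follows from \eqref{eq:modulus}.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the two examples of \citet{DMZ}. The first one also shows that the exponent $1/d$ in Theorem~\ref{thm:main} is optimal.

\subsection{A Phase Field Model}

Let $\mathcal F=\{L_\varepsilon\mid0<\varepsilon\le1\}$, $p=2$ and $r=1$. By Remark~\ref{rem:L} we have $\mathcal F\subset\mathcal L_6$. Lemma~\ref{lem:criterion} does not apply uniformly in $\varepsilon$, and the inequality $L_\varepsilon\ge\sqrt{2W(t)}\,|\xi|$ degenerates at the wells. Near the wells we use the Euler--Lagrange equation instead.

\begin{lemma}[Uniform modulus of continuity]\label{lem:MM}
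This family satisfies \ref{L4} with $\omega_0(h)=Mh\log(1/h)$.
\end{lemma}
\begin{proof}
Let $\norm f_\infty\le R$. By the direct method, $F_\lambda^f$ has a minimizer $u\in H^1(\Omega)\cap L^4(\Omega)$. Since $\sgn(t)W'(t)>R$ for large $|t|$, truncation shows that $\norm u_\infty\le C(R)$. From $F_\lambda^f(u)\le F_\lambda^f(0)=0$ we then get $E(u)+\lambda\norm u^2_{L^2(\partial\Omega)}\le C$.

For $z\in Z=\{0,1\}$ and $|\tau|\le1/4$ put
\[
\zeta(z+\tau)=\sgn(\tau)\max\{0,\ 1+\log(|\tau|/h)\}.
\]
Extend $\zeta$ continuously, affinely on $[1/4,3/4]$ and by constants on the two remaining half-lines. Then $\zeta$ is Lipschitz, $\zeta(0)=0$, and
\[
|\zeta|\le\ell,\qquad\zeta'\ge-4\ell,\qquad W'\zeta\ge0,\qquad t\zeta(t)\ge-2\ell t^2 .
\]
Testing the Euler--Lagrange equation with $\zeta(u)$ gives
\[
\int_\Omega\varepsilon\zeta'(u)|\nabla u|^2+\frac1\varepsilon W'(u)\zeta(u)\dd x+2\lambda\int_{\partial\Omega}u\zeta(u)\dd s=\int_\Omega f\zeta(u)\dd x,
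\]
where the boundary term is absent if $\lambda=\infty$. Write $\varrho=\dist(u,Z)$. On $\{h<\varrho<1/4\}$ we have $\zeta'(u)=1/\varrho$ and $W'(u)\zeta(u)\ge3\varrho/16$. Hence
\[
\frac{\sqrt3}2\int_{\{h<\varrho<1/4\}}|\nabla u|\dd x\le\int_{\{h<\varrho<1/4\}}\frac{\varepsilon|\nabla u|^2}\varrho+\frac{3\varrho}{16\varepsilon}\dd x\le C\ell .
\]
On $\{\varrho\ge1/4\}$ we have $|\nabla u|\le CL_\varepsilon(\nabla u,u)$. The bounded function $u_1=\int_0^u1_{\{\dist(t,Z)>h\}}\dd t$ therefore satisfies $\norm{\nabla u_1}_1\le C\ell$ and $|u-u_1|\le4h$. Applying \eqref{eq:modulus} to $u_1$ gives $\omega(u,h)\le Ch\ell$.
\end{proof}

\begin{theorem}[Optimal rate, uniformly in the interface width]\label{thm:sharp}
Let $R>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $A_n\supset\NN(n,(\log n)^c)$ and $\lambda_n\ge n^{4+8/d}$. For $n\ge n_0$, $\varepsilon\in(0,1]$ and $\norm f_\infty\le R$,
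\begin{gather*}
\Big|\inf_{A_n}F^f_{\lambda_n}-\En(f)\Big|\le Cn^{-1/d}(\log n)^c,\\
\int_{-1}^1\err_n(L_\varepsilon,f+\sigma)\dd\sigma\le C\big(n^{-1/d}(\log n)^c+\delta_n\big)^{1/2}.
\end{gather*}
\item For all $n\ge2$, $D\ge1$ and $\lambda\in[1,\infty]$ there are $\varepsilon\in(0,1]$ and $f$ with $\norm f_\infty\le R$ such that
\[
\inf_{\NN(n,D)}F_\lambda^f-\En(f)\ge C^{-1}(nD\log n)^{-1/d}.
\]
\end{enumerate}
The constant $C$ depends only on $\Omega$ and $R$, and $n_0$ does not depend on $\varepsilon$ or $f$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:MM}, with $\delta_n=1/n$ for the first estimate. For (ii) we show that a function of nearly minimal energy must reproduce the sign of an oscillating force. We then count sign patterns as in \citet{Yar17} and \citet{Siegel}.

\emph{Step 1: Low energy forces the correct sign.}
Let $\tau=1/100$ and $|f|\le a\le\min\{R,1/4\}$. For $t\le\tau$ we have $W(t)\ge(1-\tau)^2t^2/4$, and for $t\ge2$ we have $W(t)\ge t/2$. Since $(1-\tau)^{-3}\le1.04$, it follows that
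\[
\frac{1-\tau}\varepsilon W(t)-ft\ge-1.04\,\varepsilon a^2\,1_{\{ft>0\}}-2a\,1_{\{t>\tau\}}\qquad\text{for all }t\in\R .
\]
The rest of $F_\lambda^f(v)$ is at least
\[
\int_\Omega\sqrt{2\tau W(v)}\,|\nabla v|\dd x+\int_{\partial\Omega}v^2\dd s\ge c_1|\{v>\tau\}|,
\]
where $c_1=c_1(\Omega)>0$. Here we applied \eqref{eq:fried} with $q=1$ to $[v-\tau/2]_0^{\tau/2}$. Fixing $a=\min\{R,1/4,c_1/2\}$, we obtain
\begin{equation}\label{eq:sign}
F_\lambda^f(v)\ge-1.04\,\varepsilon a^2\,|\{fv>0\}| .
\end{equation}

\emph{Step 2: Oscillating forces.}
Fix a cube $G\subset\Omega$ and divide it into $N$ cubes $x_i+(0,h)^d$. For $\alpha\in\{\pm1\}^N$, let $f_\alpha=a\alpha_i$ on the $i$-th cube and $f_\alpha=0$ outside $G$. Choose $\psi\in C_c^\infty((0,1)^d;[0,1])$ with $\int(2\psi-\psi^2)\ge0.99$, and let $\varepsilon=\theta h$. The test function $2\varepsilon a\sum_i\alpha_i\psi((x-x_i)/h)$ gives
\[
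\En(f_\alpha)\le\varepsilon a^2|G|\int\Big(2\theta^2|\nabla\psi|^2+(1+2\varepsilon a)^2\psi^2-2\psi\Big)\le-0.95\,\varepsilon a^2|G|,
\]
if $\theta=\theta(\Omega)>0$ is small. By \eqref{eq:sign}, every $v$ with
\begin{equation}\label{eq:good}
F_\lambda^{f_\alpha}(v)\le\En(f_\alpha)+0.05\,\varepsilon a^2|G|
\end{equation}
satisfies $|\{f_\alpha v>0\}|\ge\frac34|G|$.

\emph{Step 3: Counting.}
Suppose that for every $\alpha$ some $v\in\NN(n,D)$ satisfies \eqref{eq:good}. For $y\in(0,h)^d$, let $\Pi(y)\subset\{\pm1\}^N$ be the set of vectors $(\sgn v(x_i+y))_i$ with $v\in\NN(n,D)$, where $\sgn0=-1$. Averaging over $y$ and over uniformly distributed $\alpha$, we find a point $y$ with
\[
\frac N2\le\Ex\max_{\pi\in\Pi(y)}\alpha\cdot\pi\le\sqrt{2N\log\#\Pi(y)} .
\]
The second inequality is the standard bound for a maximum of Rademacher sums. Let $N_0=\lceil CnD\log n\rceil$ be the bound from \eqref{eq:VC}. For $N\ge N_0$, the Sauer--Shelah lemma gives $N/8\le N_0\log(eN/N_0)$, which is false if $N\ge100N_0$. We can choose the subdivision with $100N_0\le N\le2^d\cdot100N_0$. Then, for some $\alpha$, no network satisfies \eqref{eq:good}. Since $\varepsilon=\theta(|G|/N)^{1/d}$, this proves (ii).
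\end{proof}

As a consequence of the uniformity, the sharp interface limit can be taken with no relation between $\varepsilon$, $\lambda$ and the size of the network.

\begin{corollary}[Sharp interface limit]
Let $A_n$ satisfy \ref{L5}, let $f\in L^\infty(\Omega)$, and let $\varepsilon_n\to0$ be arbitrary. Every sequence $v_n\in S_n(L_{\varepsilon_n},f)$ is relatively compact in $L^1(\Omega)$. Its limit points are indicator functions of sets minimizing $c_W\operatorname{Per}(B;\R^d)-\int_Bf\dd x$ among $B\subset\Omega$, where $c_W=\int_0^1\sqrt{2W}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(i), $F^f_{\lambda_n}(v_n)\le\En(f)+o(1)$, where both sides are formed with $\varepsilon_n$. The rest is the argument of \citet{Modica}. The quantities $E(v_n)+\lambda_n\norm{v_n}^2_{L^2(\partial\Omega)}$ are bounded. With $g(t)=\int_0^{[t]_0^1}\sqrt{2W}$ we have
\[
|Dg(\bar v_n)|(\R^d)\le E(v_n)+C\norm{v_n}_{L^1(\partial\Omega)}=E(v_n)+o(1).
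\]
Together with $\int_\Omega W(v_n)\to0$, this gives compactness and the liminf inequality. By \eqref{eq:shrink}, smooth sets compactly contained in $\Omega$ are dense in energy for the limit problem. For such sets, Modica's recovery sequence has zero boundary values. Hence $\limsup\En(f)$ is at most the minimum of the limit problem.
\end{proof}

\begin{remark}[Finite elements do not converge uniformly]
Let $A$ be a finite-dimensional subspace of $H^1(\Omega)\cap L^4(\Omega)$, and let $f=R(1_B-1_{B'})$ for two disjoint balls $B,B'\Subset\Omega$ of equal radius. As $\varepsilon\to0$, the functions in $A$ with $F_\lambda^f\le0$ stay bounded. They accumulate only at $\{0,1\}$-valued functions in $H^1(\Omega)$, which are constant. Since $\int f=0$, we get $\inf_AF_\lambda^f\to0$. On the other hand, $\limsup_{\varepsilon\to0}\En(f)\le c_W\operatorname{Per}(B)-R|B|$, which is negative for large $R$. The gap does not depend on $A$.
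\end{remark}

\subsection{\texorpdfstring{The $p$-Laplacian with a Potential}{The p-Laplacian with a Potential}}

Let $r=p\in(1,\infty)$, and let $\mathcal F$ consist of all Lagrangians
\[
L_V(\xi,t)=\frac1p|\xi|^p+V(t),
\]
where $V\colon\R\to[0,\infty)$ vanishes at $0$, is nonincreasing on $(-\infty,0]$ and is nondecreasing on $[0,\infty)$. Examples are $V=0$, the reaction term $t^2/\varepsilon^2$, the potential $e^{t^2}-1$, and the free boundary term $1_{\{t>0\}}$. By Remark~\ref{rem:L} and Lemma~\ref{lem:criterion}, all parts of Theorem~\ref{thm:main} apply, with constants that do not depend on $V$. For convex $V$ there is a unique minimizer $u^f$, and the convergence holds in the energy norm.

\begin{corollary}[Uniform convergence in the energy norm]
Let $\eta_n$ be the sequence from Theorem~\ref{thm:main} for this family. For large $n$,
\[
\sup\big\{\norm{v-u^f}_{W^{1,p}(\Omega)}\ \big|\ V\text{ convex},\ \norm f_{p'}\le R,\ v\in S_n(L_V,f)\big\}\le C\eta_n^{1/\max\{p,2\}} .
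\]
\end{corollary}
\begin{proof}
Write $u=u^f$. Both $u$ and $v$ are bounded in $W^{1,p}(\Omega)$ by the proof of Lemma~\ref{lem:criterion}. Theorem~\ref{thm:main}(i) gives
\[
\tfrac12F^f_{\lambda_n}(v)+\tfrac12F^f_{\lambda_n}(u)-F^f_{\lambda_n}\big(\tfrac{u+v}2\big)\le2\eta_n .
\]
Every term of $F_{\lambda_n}^f$ is convex, so the same bound holds for each term separately. For the gradient term, the uniform convexity of $L^p$ gives $\norm{\nabla(v-u)}_p^{\max\{p,2\}}\le C\eta_n$. For the penalty term, $u$ has zero trace and $\lambda_n\ge1$, so $(\frac12-2^{-p})\norm v^p_{L^p(\partial\Omega)}\le2\eta_n$. Now apply \eqref{eq:fried}.
\end{proof}

For $V=0$, \citet{DMZ} showed that the corresponding supremum in the $L^p$ norm tends to zero.

\appendix

\section{Local emulation by ReLU networks}

We prove Lemma~\ref{lem:emul} by computing nodal values on a very fine grid with a Boolean circuit and interpolating them exactly. The ingredients are the subgrid decomposition of \citet{Yar18}, the folding construction of \citet{Tel}, and the simulation of Boolean circuits by piecewise linear ones as in \citet{FGHS}.

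\begin{lemma}[Exact interpolation]\label{lem:circuit}
Let $g\colon\{0,\dots,2^k\}^{d'}\to\{0,\dots,2^k-1\}$ be computed, in binary notation, by a Boolean circuit with $S$ gates. Then its piecewise linear interpolant on the Kuhn triangulation of $[0,2^k]^{d'}$ is realized by a network of size and depth at most $C(d')(S+k)^2$.
\end{lemma}
\begin{proof}
The interpolant is $\sum_zg(z)\psi(x-z)$, where
\[
\psi(x)=\big(1-\max\{0,x_1,\dots,x_{d'}\}+\min\{0,x_1,\dots,x_{d'}\}\big)_+\le\min_i(1-|x_i|)_+ .
\]
It suffices to realize the part of the sum with $z\in o+4\Z^{d'}$, for each $o\in\{0,1,2,3\}^{d'}$. Let
\[
\Gamma(x)=\min_i\big(1-\dist(x_i-o_i,4\Z)\big)_+ .
\]
The distance is computed by applying the folds $t\mapsto2^l-|t-2^l|$, for $l=k,\dots,1$, to $|x_i-o_i|$.

If $\Gamma(x)>0$, exactly one node $z\in o+4\Z^{d'}$ satisfies $|x-z|_\infty<1$, and it belongs to $\{0,\dots,2^k\}^{d'}$. The number $y=(x_i-o_i+2)/4$ then has integer part $(z_i-o_i)/4$ and fractional part in $(1/4,3/4)$. Hence the recursion
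\[
b_l=[4(y-2^l)]_0^1,\qquad y\leftarrow y-2^lb_l,\qquad l=k-1,\dots,0,
\]
produces the binary digits of this integer part exactly, and thus those of $z_i$. We feed them into the circuit, with AND, OR and NOT replaced by $\min$, $\max$ and $t\mapsto1-t$. This gives networks $z(x)$ and $g_l(x)\in[0,1]$ which equal $z$ and the digits of $g(z)$ whenever $\Gamma(x)>0$. The required partial sum is
\[
\sum_l2^l\min\{\psi(x-z(x)),\ \Gamma(x),\ g_l(x)\},
\]
since both vanish where $\Gamma(x)=0$. The construction uses $O(S+k)$ elementary operations. Passing all intermediate values through the layers gives the stated size.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emul}]
The second derivatives of $g$ are bounded by $h^{-\nu'}$ for an integer $\nu'$ depending only on $\nu$. In case (b) the same holds for $\Theta$, by implicit differentiation and $1+\partial_\tau g\ge1$. Put $h''=h^{\nu+\nu'+1}$. Suppose that the values of $g$ or $\Theta$ on the grid $h''\Z^{d'}$ are known up to $Ch''h^{\nu+1}$. Then the interpolant of these approximate values has $W^{1,\infty}$ error at most
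\[
C\big(h''h^{-\nu'}+h^{\nu+1}\big)\le h^\nu .
\]
It remains to compute such values by small circuits.

Divide each half-open cube of the grid $h\Z^{d'}$ into dyadic cubes of side $\varrho$, where $\varrho$ is the largest power of two below $h/(2C_0d'i)$. On each of them, the Taylor polynomial of $g$ of degree $i-1$ at the centre has error at most $h^{-\nu}2^{-i}$. Its coefficients, in variables rescaled by $\varrho$, are bounded by $h^{-\nu}$. We take $i$ to be a large multiple of $\ell$ and round the coefficients to $O(\ell)$ binary digits. One cube of side $h$ then carries $O(\ell^{d'})$ polynomials with $O(\ell^{d'})$ coefficients each. A circuit with at most $\ell^c$ gates stores these coefficients, selects the polynomial belonging to a given node, and evaluates it by schoolbook arithmetic. The result has error at most $h''h^{\nu+1}$. It is zero on the small cubes whose centre lies outside $\operatorname{supp}g$, which gives the statement on the support in (a).

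In case (b) we have $g(x,\tau)=g(x,3h)$ for $\tau\ge3h$. Thus four such circuits evaluate $\tau+g(x,\tau)$ for $x$ in one cube of side $h$ and all $\tau\in[0,h^{-\nu}]$ with $O(\ell)$ binary digits. Since $0\le\Theta(x,q)\le q$, we can compute $\Theta(x,q)$ by $O(\ell)$ bisection steps on $[0,h^{-\nu}]$. The function $\tau+g(x,\tau)$ has slope at least one. Hence the error is at most the final interval length plus the evaluation error, and the circuit again has at most $\ell^c$ gates.

Every node receives its value from the circuit of the half-open cube that contains it, or that contains its $x$-component in case (b). This defines one global interpolant. Its restriction to any of the sets named in the lemma involves a bounded number of circuits. After an affine rescaling of arguments and values, Lemma~\ref{lem:circuit} applies with $k=O(\ell)$ and completes the proof.
\end{proof}

\end{document}
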